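# The Limits of Tractable Responsibility Measures over a Bounded Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of minimal supports (WSMS) score the facts of a dataset by their contribution to a query answer. Bienvenu, Figueira and Lafourcade proved that these scores have polynomial combined complexity for interaction-free DL-Lite ontology-mediated queries (OMQs) of bounded treewidth, and asked for further tractable cases. We show that a bounded vocabulary leaves only trivial ones. Fix a positive polynomial-time weight function and a recursively enumerable class of OMQs with computable rewritings into unions of conjunctive queries. Suppose the rewritings use boundedly many predicates and constants, and have bounded arity. Then WSMS computation is fixed-parameter tractable if the class is finite up to equivalence and renaming, and #W[1]-hard otherwise. The proof also gives a hardness criterion for growing vocabularies. In data complexity, the Exponential Time Hypothesis implies that, over a fixed vocabulary, any given polynomial time bound is met by only finitely many inequivalent rewritable queries.

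## 1 Introduction

Responsibility measures explain a query answer by giving each fact a numerical score. A *weighted sum of minimal supports* (WSMS) obtains this score from the inclusion-minimal sets of facts that yield the answer (Bienvenu, Figueira, and Lafourcade 2025a). For ontology-mediated queries (OMQs), Bienvenu, Figueira, and Lafourcade (2025b) established two main upper bounds. The data complexity is polynomial for OMQs that rewrite into a union of conjunctive queries (UCQ). The combined complexity is polynomial for *interaction-free* DL-Lite OMQs of bounded treewidth, in which no fact can serve two query atoms. They suggest generalizing this condition in order to find more tractable classes.

Two atoms that differ only in their variables always interact. Interaction-free queries can therefore grow only by using more predicates or constants. Yet users typically pose many queries against one ontology, and over a fixed vocabulary both query evaluation and homomorphism counting have rich tractable classes, governed by treewidth (Grohe 2007; Dalmau and Jonsson 2004). It is natural to look for an analogous condition for WSMS.

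The known lower bounds do not exclude one, since they concern particular classes. WSMS computation is #P-hard for the class of all acyclic conjunctive queries (CQs), already over a fixed schema (Bienvenu, Figueira, and Lafourcade 2025a). Deciding whether a score is non-zero is NP-hard for chain CQs (Bienvenu, Figueira, and Lafourcade 2026). These reductions choose their own queries, whereas a classification must work with whichever queries the class supplies.

### Contributions

We prove that no such condition exists. All results assume a positive polynomial-time weight function, which includes the MS-Shapley value. Classes are recursively enumerable and have computable UCQ rewritings of bounded arity.

If the number of predicates and constants is bounded, then *every* class that is infinite up to equivalence and renaming is #W[1]-hard (Theorem 2). For DL-Lite$_{\mathcal R}$, the corresponding dichotomy holds on consistent ABoxes (Corollary 4). Both follow from a criterion that also covers growing vocabularies. For CQs, it says that hardness arises once the cores contain arbitrarily large subqueries with boundedly many symbols and boundedly many variables shared with the rest (Theorem 1). Under the Exponential Time Hypothesis (ETH), the exponent in the data complexity tends to infinity along every sequence of inequivalent rewritable queries over a fixed vocabulary (Corollary 3).

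We use the framework of Curticapean, Dell, and Marx (2017), in which a linear combination of homomorphism counts is as hard as its hardest term. The difficulty is to show that some hard term survives cancellation. This was known for copies of one pattern with a large matching (Curticapean and Marx 2014) and for patterns with equal numbers of vertices and equal numbers of edges (Curticapean, Dell, and Marx 2017). Roth, Schmitt, and Wellnitz (2021) handle further families by group actions on symmetric graphs. Minimal supports have differing sizes and need not have any symmetry. Our main technical result (Theorem 8) is unconditional and uses only that they are cores and have positive weights.

### Organization

Section 2 fixes notation and Section 3 states the results. Section 4 finds repeated structure in large cores, and Section 5 uses it to exhibit a term of large treewidth. Section 6 gives the reductions.

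## 2 Preliminaries

**Structures.** Fix finitely many predicates and a finite set $C$ of constants, namely those of the query at hand. A *structure* is a finite set of facts over these predicates. Its arguments outside $C$ are called *variables*, and its *terms* are its variables together with $C$. We view databases and ABoxes in this way. Homomorphisms fix $C$. A fact *touches* a set of variables if it contains one of them.

Two variables are *adjacent* if they occur in a common fact. Connectivity and treewidth refer to this graph, and $\mathrm{nb}(X)$ is the set of neighbours of $X$ outside $X$. For $U\subseteq H$, the *boundary* $\partial U$ is the set of variables occurring in both $U$ and $H\setminus U$. The other variables of $U$ form its *interior*.

A *core* is a structure with no homomorphism into a proper subset of itself. We repeatedly use the following observation.

> **(Fold)** Let $K,K'$ be disjoint non-empty sets of variables of $S$. If some map $K'\to K$, extended by the identity, sends every fact touching $K'$ to a fact of $S$, then $S$ is not a core.

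**Queries and scores.** Queries are Boolean. A *UCQ rewriting* of an OMQ $Q$ is a UCQ, without inequalities, that agrees with $Q$ on all ABoxes. Plain UCQs are a special case. A *minimal support* of $Q$ is a structure that satisfies $Q$ while none of its proper subsets does. If $Q$ has a UCQ rewriting, its minimal supports are cores. There are finitely many up to isomorphism, and they can be computed from the rewriting. A minimal support is *widest* if no other has more variables. For a CQ, the widest minimal support is its core.

Given a weight function $w$, the score of a fact $\alpha\in\mathcal D$ is
$$\phi^w(\mathcal D,Q,\alpha)=\sum_{S} w(|S|,|\mathcal D|),$$
where $S$ ranges over the minimal supports with $\alpha\in S\subseteq\mathcal D$. The MS-Shapley value has $w(i,j)=1/i$. **Throughout, $w$ takes positive rational values and is computable in time polynomial in $i+j$.** An ABox may contain predicates foreign to the query. We use this only for padding, which is unnecessary when $w$ ignores its second argument.

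**Complexity.** $\mathrm{SVC}^w_{\mathcal C}$ is the problem of computing the score given $Q\in\mathcal C$, $\mathcal D$ and $\alpha$, with parameter $|Q|$. Hardness is under fixed-parameter Turing reductions from counting $\kappa$-cliques, which is #W[1]-complete (Flum and Grohe 2004). A #W[1]-hard problem has no polynomial-time algorithm unless FPT = #W[1]. A class $\mathcal C$ is *effectively rewritable* if it is recursively enumerable, a UCQ rewriting can be computed from each member, and these rewritings have arity at most some fixed $\rho$.

## 3 Combined and Data Complexity: The Results

A subset $U$ of a structure $H$ is an *$s$-fragment* if it uses at most $s$ predicates and at most $s$ constants, and $|\partial U|\le s$.

**Theorem 1.** *Let $\mathcal C$ be effectively rewritable. Suppose that, for some $s$, the widest minimal supports of the OMQs in $\mathcal C$ contain $s$-fragments of unbounded size. Then $\mathrm{SVC}^w_{\mathcal C}$ is #W[1]-hard.*

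**Theorem 2.** *Let $\mathcal C$ be effectively rewritable, with a bound on the number of predicates and constants in each rewriting. If $\mathcal C$ is finite up to equivalence and renaming of these symbols, then $\mathrm{SVC}^w_{\mathcal C}$ is fixed-parameter tractable. Otherwise it is #W[1]-hard.*

**Corollary 3.** *Assume ETH. Fix $w$, an exponent $e$, and a finite set of predicates and constants. Up to equivalence, only finitely many OMQs with a UCQ rewriting over these symbols have scores computable in time $O(|\mathcal D|^e)$.*

**Corollary 4.** *Let $\mathcal C$ be a recursively enumerable class of OMQs, each consisting of a DL-Lite$_{\mathcal R}$ TBox and a UCQ, with a bound on the number of predicates and constants in each OMQ. Restrict the inputs to ABoxes consistent with the TBox. Then $\mathrm{SVC}^w_{\mathcal C}$ is fixed-parameter tractable if the consistent minimal supports have bounded size, and #W[1]-hard otherwise.*

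None of the three bounds in the definition of a fragment can be dropped, and inequalities cannot be allowed.

**Example 5.** The following classes are tractable. All variables are existentially quantified.

(a) The queries $\bigwedge_{i\le n} r_i(x_{i-1},x_i)$ have many predicates, and the queries $\bigwedge_{i\le n} r(c_i,x)$ have many constants. Both families are interaction-free and acyclic.

(b) In $q_n=\bigwedge_{i=1}^n r(x_{i-1},x_i)\wedge\bigwedge_{i=0}^n A_i(x_i)$, the $r$-atoms use one predicate but have a large boundary. A homomorphic image of $q_n$ has exactly one $A_i$-fact for each $i$, so homomorphisms correspond bijectively to minimal supports. For $w\equiv1$, a score is thus a difference of two homomorphism counts of an acyclic query.

(c) For $\bigwedge_{i\le n}A(x_i)\wedge\bigwedge_{i<j}x_i\ne x_j$, the score of an $A$-fact is a binomial coefficient times $w(n,|\mathcal D|)$. △

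## 4 Digression: Strips in Large Cores

We show that a large core of small treewidth contains many copies of a long path-like part. Fix $k,s,\rho\ge1$ and put $b=2k+s$.

Let $Z$ be a set of variables. A *strip of length $\ell$ over $Z$* is a sequence of *blocks* $B_0,\dots,B_{\ell+1}$. These are sets of variables, disjoint from one another and from $Z$, such that for $1\le j\le\ell$:

- $B_j$ is connected and $\mathrm{nb}(B_j)\subseteq B_{j-1}\cup B_{j+1}\cup Z$;
- $B_j$ has a designated non-empty subset $T_j$ with $\mathrm{nb}(T_j)\subseteq B_j\cup Z$ and $|\mathrm{nb}(T_j)|\le 2b$.

We call $B_1,\dots,B_\ell$ the *middle blocks*. Two strips are *parallel* if there is a bijection between their variables that respects the blocks and the sets $T_j$, and that has the following property. Extended by the identity, it maps the facts touching the middle blocks of one strip onto those touching the middle blocks of the other.

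**Lemma 6.** *For every $\ell$ and every computable function $f\ge2$ there is a number $\beta$, computable from $k,s,\rho,\ell$ and $f$, with the following property. Let $H$ be a core of arity at most $\rho$ and treewidth less than $k$, with an $s$-fragment $U^*$ of at least $\beta$ facts. Then there are a number $m$, a set $Z$ of at most $b$ variables, and $f(m)$ disjoint parallel strips of length $\ell$ over $Z$. Each strip has at most $m$ variables and is touched only by facts of $U^*$.*

*Proof.* **Chunks.** Attach each fact of $U^*$ to a bag containing its variables in a tree decomposition of $H$. After duplicating bags and pruning, we get a rooted binary tree whose leaves are the facts of $U^*$. Write $\mathrm{lv}(v)$ for the facts below a node $v$. At most $k$ variables occur in both $\mathrm{lv}(v)$ and $U^*\setminus\mathrm{lv}(v)$. A *chunk* is a set $\mathrm{lv}(v)$, or a set $\mathrm{lv}(v)\setminus\mathrm{lv}(v')$ with $v'$ below $v$. Its boundary in $H$ has size at most $b$.

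We claim that a chunk $U$ with at least $6jM$ facts contains $j$ disjoint chunks of size between $M$ and $2M$. The argument is the usual one for protrusions (cf. Bodlaender et al. 2016). In the subtree at $v$, mark the nodes with at least $M$ facts of $U$ below them. If $v'$ is present, also mark the path from $v$ to $v'$. Each leaf of the marked tree other than $v'$ gives a chunk of the required size, so we may assume there are fewer than $j$ such leaves.

The marked nodes with exactly one marked child then form at most $2j$ paths. At least $4jM$ facts hang off these paths, in subtrees with fewer than $M$ facts each. Cut each path greedily into segments carrying between $M$ and $2M$ facts. This wastes fewer than $M$ facts per path, so it produces at least $j$ chunks.

**Nested chunks.** Call two chunks *copies over $X$* if they contain the same variables of $X$ and some isomorphism between them fixes those variables and preserves boundaries. For $|X|\le b$, chunks with at most $2M$ facts fall into at most $\tau_0(M)$ classes of copies, for a computable $\tau_0$.

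Let $p=4(\ell+4)^b$. By the sunflower lemma (Erdős and Rado 1960), there is a $p'$ such that any $p'$ sets of size at most $b$, repetitions allowed, include $p+2$ whose pairwise intersections all coincide. Define
$$M_1=s(b+s)^\rho+1,\qquad M_{i+1}=6M_i\,\tau_0(M_i)\,f(2\rho M_i),\qquad \beta=M_{p'+1}.$$
Set $U_{p'+1}=U^*$. For $i=p',\dots,1$, the claim gives $f(2\rho M_i)$ disjoint chunks in $U_{i+1}$, of size between $M_i$ and $2M_i$, that are copies over $\partial U_{i+1}$. Let $U_i$ be one of them.

Choose $V_0\subset\dots\subset V_{p+1}$ among $U_1,\dots,U_{p'}$ whose boundaries $X_j=\partial V_j$ have a common pairwise intersection $Z$. Say $V_p=U_i$, and put $m=2\rho M_i$. Since $V_p\subseteq U_{i+1}\subseteq V_{p+1}$, we have $Z\subseteq\partial U_{i+1}$. Thus $V_p$ is one of $f(m)$ disjoint copies over $Z$. Their interiors are disjoint and contain at most $m$ variables each. It suffices to find one strip in the interior of $V_p$.

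**Layers.** Let $I_j$ be the interior of $V_j$. The choice of $M_1$ gives $I_0\ne\emptyset$. We have $\mathrm{nb}(I_j)\subseteq X_j\subseteq I_{j+1}\cup Z$. Define the *layers* $\Lambda_0=I_0$ and $\Lambda_j=I_j\setminus I_{j-1}$. Apart from edges to $Z$, a variable of $I_p$ has neighbours only in its own layer and the two adjacent layers. Every edge from $\Lambda_j$ to $\Lambda_{j+1}$ ends in $X_j$.

Delete $Z$ and take a connected component meeting $I_0$. If it were contained in $I_p$, we could fold it into another copy of $V_p$. As $H$ is a core, some path therefore runs through all the layers.

For an interval $J=[i,j]\subseteq[1,p]$ with $i<j$, a *span* of $J$ is a component of the graph induced on $\Lambda_i\cup\dots\cup\Lambda_j$ that meets both $\Lambda_i$ and $\Lambda_j$. There is at least one span. There are at most $b$, since each meets $X_i$. Every span of $J$ contains a span of each subinterval, so a subinterval has at least as many spans as $J$.

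Start with $[1,p]$ and split it into $\ell+4$ equal subintervals. If one of them has more spans, repeat inside it. After at most $b-1$ repetitions, we reach an interval $J$ whose parts $J_{-1},\dots,J_{\ell+2}$ each have at least four layers and exactly as many spans as $J$.

**Blocks.** Fix a span $K$ of $J$. It contains exactly one span $K_j$ of each $J_j$, so every path in $K$ that crosses the layers of $J_j$ meets $K_j$. Add each component of $K\setminus\bigcup_jK_j$ to the adjacent $K_j$ of least index, and call the resulting connected sets $B_j$.

The crossing property shows that only consecutive sets $B_j$ can be adjacent. It also shows that the variables of $K$ in the first layer of $J$ lie in $B_{-1}\cup B_0$, and those in the last layer lie in $B_{\ell+1}\cup B_{\ell+2}$. Only these variables can have neighbours outside $K\cup Z$. Hence $B_0,\dots,B_{\ell+1}$ satisfy the first condition for a strip.

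Finally, if $J_j$ begins at $i$, put
$$T_j=\bigl(K_j\cap(\Lambda_{i+1}\cup\Lambda_{i+2})\bigr)\setminus X_i.$$
This set is non-empty because $K_j$ meets $\Lambda_{i+2}$. Moreover, $\mathrm{nb}(T_j)\subseteq(X_i\cup X_{i+2})\cap(K_j\cup Z)$. ∎

## 5 From Minimal Supports to Large Treewidth

### 5.1 Theorem Statement and Proof Idea

Write $\hom(A,\mathcal D)$ for the number of homomorphisms from $A$ to $\mathcal D$, and $\mathrm{sub}(S,\mathcal D)$ for the number of subsets of $\mathcal D$ isomorphic to $S$. Let $\mathfrak A$ contain one representative of each structure over the given symbols with at most a given number of facts. The next lemma is classical (Lovász 1967; Curticapean, Dell, and Marx 2017).

**Lemma 7.** *The matrix $(\hom(A,X))_{A,X\in\mathfrak A}$ is invertible. Every function $g=\sum_{S\in\mathfrak A}c(S)\,\mathrm{sub}(S,\cdot)$ has a unique expansion $g=\sum_{A\in\mathfrak A}a_A\hom(A,\cdot)$. If $H$ has the most variables among the structures with $c(H)\ne0$, then $a_H\ne0$.*

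*Proof.* Let $\mathrm{sur}(A,S)$ count the homomorphisms with image exactly $S$. Then $\hom(A,\mathcal D)=\sum_S\mathrm{sur}(A,S)\,\mathrm{sub}(S,\mathcal D)$. Order $\mathfrak A$ by number of variables plus number of facts. The matrices $\mathrm{sur}$ and $\mathrm{sub}$ are triangular with positive diagonal, which gives the first two assertions and the identity $c(S)=\sum_Aa_A\,\mathrm{sur}(A,S)$.

If $\mathrm{sur}(A,S)\ne0$ and $A\not\cong S$, then $A$ has more variables than $S$. So a structure $A$ with the most variables subject to $a_A\neq0$ has $c(A)\ne0$, and thus has no more variables than $H$. It follows that $c(H)=a_H\,\mathrm{sur}(H,H)$. ∎

We call $A$ a *summand* of $g$ if $a_A\ne0$.

**Theorem 8.** *There is a computable function $\beta(k,s,\rho)$ with the following property. Let $\mathcal M$ be a finite set of non-isomorphic cores of arity at most $\rho$, and let $g=\sum_{S\in\mathcal M}c(S)\,\mathrm{sub}(S,\cdot)$ with all $c(S)>0$. Suppose that some $H\in\mathcal M$ with the most variables has an $s$-fragment with at least $\beta(k,s,\rho)$ facts. Then $g$ has a summand of treewidth at least $k$.*

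The proof glues the strips of $H$ together at $N$ places, creating a fold at each one. We then replace each place by $t$ copies and count the members of $\mathcal M$ in the result, obtaining a polynomial $P(t)$. The folds make $t=1$ a root of multiplicity $N$. On the other hand, $P$ has degree only slightly above $2N$, because a core cannot have many small components. So $P$ has a monomial of degree close to $N$. It comes from a summand that stays glued almost everywhere, and such a summand has large treewidth.

If $H$ has treewidth at least $k$, Lemma 7 already proves the theorem. We assume from now on that it does not. We extend $c$ to all structures by isomorphism invariance, with value $0$ on those not isomorphic to a member of $\mathcal M$.

### 5.2 Gluing the Strips

Set
$$n=4k+1,\qquad d=7n^2,\qquad L=2bd,\qquad \ell=(d+1)(L+1)-1.$$
Consider sets of facts built from $s$ given predicates of arity at most $\rho$, $s$ given constants, $b$ given variables, and at most $2nm+L$ further variables. Let $\tau(m)\geq 1$ be a computable bound on their number, up to renaming the further variables. Lemma 6 with $f(m)=2n\tau(m)$ defines $\beta(k,s,\rho)$. It gives $R=2n\tau(m)$ parallel strips over a set $Z$, each with at most $m$ variables.

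In each strip, the block $B_{j(L+1)}$ is *station $j$*, for $1\le j\le d$. The other middle blocks form $d+1$ *corridors* of $L$ blocks each. Divide the strips into *groups* of $2n$. Within a group, name $n$ strips *rows* and $n$ strips *columns*, indexed modulo $n$.

Pair station $j$ of row $i$ with station $j$ of column $i+j$. If the designated subsets of these two blocks are $T$ and $T'$, identify each variable of $\mathrm{nb}(T)\setminus Z$ with its counterpart in the parallel strip. Let $F$ be the result of all these identifications, and let $\gamma:H\to F$ be the quotient map.

The image of a pair of stations is a *gadget*. There are $N=Rd/2$ gadgets and $2N+R$ corridors. Each corridor has two *flanks*, each of which is a gadget or an end block. Let $Y$ be the set of terms of $F$ that are in neither a gadget nor a corridor. Each gadget identifies at most $2b$ pairs of variables, so
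$$|\mathrm{vars}(H)|-|\mathrm{vars}(F)|\le 2bN=RL/2. \tag{1}$$

A *cover* of $F$ is a pair $(S,h)$, where $h:S\to F$ is a homomorphism whose image is all of $F$. A variable of $S$ is a *gadget variable* or a *corridor variable* according to its image. We use three further notions.

- A *wire* is a connected component of the corridor variables. It is a *through-wire* if it has neighbours over both flanks of its corridor.
- A *sheet* at a gadget $G$ is a connected component of the graph induced on $h^{-1}(G)$ together with the wires adjacent to $h^{-1}(G)$.
- The cover is *separated* if $c(S)>0$, and $h$ is injective on $h^{-1}(Y)$ and on the gadget variables of each sheet.

The cover $(H,\gamma)$ is separated, because each of its sheets lies in a single strip. **Choose a separated cover $(S_0,h_0)$ with the largest possible number $n_0$ of corridor variables.**

Obtain $F_0$ from $S_0$ by identifying the gadget variables that have the same image. Then $F_0$ covers $F$ and has the same wires as $S_0$. We identify its gadgets and its terms over $Y$ with those of $F$. A *port* is a pair $(W,G)$ consisting of a wire of $F_0$ and an adjacent gadget.

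Covers of $F_0$ are defined in the same way, and they cover $F$ by composition. A cover of $F_0$ is *tight* if it has exactly $n_0$ corridor variables. It is then bijective on corridor variables. Since every fact has a preimage, a tight cover has the same wires, ports and through-wires as $F_0$.

### 5.3 A Polynomial with a Multiple Root

Take a positive integer $u$ and a positive integer $t_G$ for each gadget $G$. A *labelling* $\lambda$ gives each port $(W,G)$ an index in $\{1,\dots,t_G\}$. We define a structure $\mathcal D_\lambda$ with the following terms:

- one copy of each term of $Y$;
- $u$ indexed copies of each corridor variable of $F_0$;
- $t_G$ indexed copies of each variable of each gadget $G$.

Let $\pi$ erase indices. A fact belongs to $\mathcal D_\lambda$ if $\pi$ maps it to a fact of $F_0$ and two conditions hold. First, all its arguments over a gadget $G$ have the same index. Second, this index is $\lambda(W,G)$ if the fact also has an argument over a wire $W$. Define
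$$P(\bar t,u)=\sum_\lambda\ \sum_{\substack{S\subseteq\mathcal D_\lambda\\ \pi(S)=F_0}}c(S).$$
We say that $S$ is *counted* if it contributes a positive amount to this sum. Put $P(\bar t)=P(\bar t,1)$.

**Claim 9.** *Every counted $S$ is separated and tight. Moreover,*
$$P(\bar t)=\sum_A a_A\sum_{\substack{(A,h)\text{ a tight}\\ \text{cover of }F_0}}\ \prod_G t_G^{\,\sigma_G(A,h)}, \tag{2}$$
*where $\sigma_G(A,h)$ is the number of sheets at $G$.*

*Proof.* Each wire of a counted $S$ projects into a single wire of $F_0$. The two conditions on facts therefore force all gadget variables of a sheet to have the same index. So $S$ is separated, and has at most $n_0$ corridor variables by the choice of $S_0$. It has at least $n_0$ because it covers $F_0$.

Thus $S$ uses exactly one copy of each corridor variable. These copies are interchangeable, so $P(\bar t,u)=u^{n_0}P(\bar t)$.

Now apply inclusion–exclusion to the values $g(\pi^{-1}(J))$ for $J\subseteq F_0$, and substitute the expansion of $g$. This gives
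$$P(\bar t,u)=\sum_Aa_A\sum_{(A,h)\text{ a cover of }F_0}\#\{(\lambda,\varphi)\mid \varphi:A\to\mathcal D_\lambda,\ \pi\varphi=h\}.$$
To choose $(\lambda,\varphi)$ is to choose an index for each corridor variable, each gadget variable and each port. The indices of corridor variables are unconstrained, and the others are subject only to equalities. The count is therefore a monomial in $u$ and $\bar t$, whose degree in $u$ is the number of corridor variables of $A$.

For a tight cover, the classes of indices forced to be equal at $G$ correspond exactly to the sheets at $G$. Comparing coefficients of $u^{n_0}$ gives (2). ∎

**Claim 10.** *The polynomial $P(t,\dots,t)$ is non-zero and divisible by $(t-1)^N$.*

*Proof.* For large $t$, give the sheets of $S_0$ at each gadget distinct indices. Label each port by the index of the sheet containing its wire. Since $S_0$ is separated, this embeds $S_0$ in $\mathcal D_\lambda$ as a counted set. All weights are non-negative, so $P(t,\dots,t)>0$.

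Next, suppose that $t_G=1$ for some gadget $G$, with designated sets $T$ and $T'$. The facts of $F_0$ touching $T\cup T'$ have all their variables in $G\cup Z$. Each therefore has a unique preimage in $\mathcal D_\lambda$, and a counted $S$ would contain all these preimages. The neighbourhoods of $T$ and $T'$ have been identified, so $T'$ would fold onto $T$ in $S$. This is impossible in a core.

Hence $P(\bar t)$ vanishes at all positive integer points with $t_G=1$, and is divisible by $t_G-1$. This holds for each of the $N$ gadgets. ∎

### 5.4 Bounding the Degree

Let $x$ be the number of corridors over which $F_0$ has no through-wire.

**Claim 11.** *The degree of $P(t,\dots,t)$ is at most $2N+3R-x$.*

*Proof.* In a separated cover $(S,h)$, define the *excess* of a set $X$ of variables of $F$ as $|h^{-1}(X)|-|X|$. No member of $\mathcal M$ has more variables than $H$. By (1), the total excess is at most $RL/2$.

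We first bound the number $E$ of through-wires of $F_0$, or equivalently of $S_0$. A corridor block $B$ is connected, and identifying two variables lowers the number of components by at most one. So $h_0^{-1}(B)$ has at most $1+\mathrm{excess}(B)$ components. Each through-wire over that corridor contains one of them. Averaging over the $L$ blocks shows that a corridor $X$ has at most $1+\mathrm{excess}(X)/L$ through-wires. Hence
$$E\le(2N+R-x)+R/2. \tag{3}$$

Now let $S$ be counted, with covering map $h:S\to F$. Form a multigraph whose vertices are the sheets of $S$ and one extra vertex $*$. Each of the $E$ through-wires gives an edge between the sheets containing it, with $*$ standing for an end block. If $z$ components of this multigraph avoid $*$, then $S$ has at most $E+z$ sheets.

Take one of these $z$ components, and let $K$ be the union of its sheets. Then $\mathrm{nb}(K)\subseteq Z$, and $K$ lies over a single group, so $|h(K)|\le2nm$. Different components give disjoint sets $K$. We distinguish two cases.

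- If $|K|>2nm+L$, then $|K|-|h(K)|>L$. These differences sum to at most the total excess, so there are at most $R/2$ such sets.
- Otherwise, the facts touching $K$ use only the symbols of the fragment, the variables of $Z$, and at most $2nm+L$ further variables. If two such sets of facts were equal up to renaming the further variables, one would fold onto the other. So there are at most $\tau(m)\le R$ such sets.

Thus $z\le3R/2$. By (3), $S$ has at most $2N+3R-x$ sheets.

Up to isomorphism, the counted sets give finitely many covers of $F_0$. As in Claim 9, for $u=1$ and all $t_G=t$, a tight cover with $\sigma$ sheets admits exactly $t^\sigma$ pairs $(\lambda,\varphi)$. Therefore $0\le P(t,\dots,t)=O(t^{2N+3R-x})$. ∎

### 5.5 Putting Everything Together

*Proof of Theorem 8.* By Claim 10, $P(t,\dots,t)=(t-1)^NP'(t)$ with $P'\ne0$. The lowest monomials of $P(t,\dots,t)$ and $P'$ have the same degree. By Claim 11, this degree is at most $N+3R-x$.

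By (2), some summand $A$ of $g$ has a tight cover $(A,h)$ with at most $N+3R-x$ sheets. Every gadget has at least one sheet. If $y$ gadgets have more than one, then
$$x+y\le3R.$$

Divide the stations of each group into $7n$ *rounds* of $n$ consecutive stations. There are $7R/2>3R$ rounds in all. So there is a round in which every gadget has exactly one sheet, and every corridor between two of its stations has a through-wire.

For each $i$ modulo $n$, let $\Xi_i$ be the union of the sheets of this round that lie on row $i$ or column $i$. Consecutive sheets along a strip share a through-wire. Also, every row shares a gadget with every column during the round. The $n$ sets $\Xi_i$ are therefore connected and pairwise intersecting.

By the Helly property of subtrees, every tree decomposition of $A$ has a bag meeting all of these sets. A variable lies in at most two sheets, and a sheet is used in at most two of the $\Xi_i$. This bag thus has at least $n/4>k$ variables, so $A$ has treewidth at least $k$. ∎

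The summand we have found is either $H$ itself or maps homomorphically to $F$. This will be needed for Corollary 4.

## 6 From Large Treewidth to Intractability

### 6.1 The Reduction

We combine the interpolation of Curticapean, Dell, and Marx (2017) with the grid encoding of Grohe (2007) and Dalmau and Jonsson (2004). We use the excluded grid theorem (Robertson and Seymour 1986): for a computable function $k(\kappa)$, every graph of treewidth at least $k(\kappa)$ has the $\kappa\times\kappa$ grid as a minor.

*Proof of Theorem 1.* We are given $\kappa$ and a graph $\Gamma$ with $v\ge1$ vertices. Enumerate $\mathcal C$ until we find a query $Q$ with a widest minimal support that has an $s$-fragment of size at least $\beta(k(\kappa),s,\rho)$. Let $\mathcal M$ consist of the minimal supports of $Q$, up to isomorphism, and let $M$ be their largest size. Let $\mathfrak A$ represent the structures with at most $M$ facts. Put
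$$\nu=M^2v^{2\rho},\qquad c(S)=|S|\,w(|S|,\nu)\quad(S\in\mathcal M).$$

Let $g$ be as in Theorem 8. Given a structure $\mathcal D$ with at most $\nu$ facts, pad it to size $\nu$ using a fresh unary predicate on fresh individuals. The scores of its facts then sum to $g(\mathcal D)$, so the oracle evaluates $g$ on all such structures. Compute the expansion of $g$. By Theorem 8, we find a summand $A$ with a $\kappa\times\kappa$ grid minor.

We next recover $\hom(A,\mathcal D)$ whenever $|\mathcal D|\le Mv^{2\rho}$. For $X\in\mathfrak A$, form the direct product $\mathcal D\times X$, identifying the pair of a constant with itself with that constant. The product has at most $\nu$ facts, and
$$g(\mathcal D\times X)=\sum_{A'\in\mathfrak A}a_{A'}\hom(A',\mathcal D)\hom(A',X).$$
By Lemma 7, these equations determine $a_A\hom(A,\mathcal D)$, and $a_A\ne0$.

Finally, build $\mathcal D_\Gamma$ from $A$. A variable $z$ in the branch set $(i,j)$ of the grid minor receives copies $(z,p,p')$, where $p,p'$ are vertices of $\Gamma$. We require $p=p'$ if $i=j$, and that $pp'$ be an edge if $i\ne j$. All other terms keep one copy. Keep a copy of a fact when its arguments in the same grid row agree on $p$ and its arguments in the same grid column agree on $p'$. Then $|\mathcal D_\Gamma|\le Mv^{2\rho}$. Let $\pi:\mathcal D_\Gamma\to A$ be the projection.

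The rows and columns of the grid minor are connected. Hence the homomorphisms $\varphi:A\to\mathcal D_\Gamma$ with $\pi\varphi=\mathrm{id}$ correspond bijectively to the ordered $\kappa$-cliques of $\Gamma$. Every endomorphism of $A$ with image $A$ is an automorphism, so
$$\sum_{J\subseteq A}(-1)^{|A\setminus J|}\hom(A,\pi^{-1}(J))=|\mathrm{Aut}(A)|\cdot\kappa!\cdot\#\{\kappa\text{-cliques of }\Gamma\}.$$
The query $Q$ depends only on $\kappa$. The running time is a computable function of $\kappa$ times a polynomial in $v$, whose degree depends only on $\rho$ and $w$. ∎

### 6.2 Consequences

*Proof of Theorem 2.* A query is determined by its minimal supports. Under the vocabulary bound, $\mathcal C$ is therefore finite up to equivalence and renaming exactly when its minimal supports have bounded size. In that case, compute the rewriting and inspect all subsets of $\mathcal D$ up to this size.

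Otherwise the minimal supports have unboundedly many variables, so the widest ones have unbounded size. Each has an empty boundary in itself, and so is an $s$-fragment of itself for a fixed $s$. Theorem 1 applies. ∎

*Proof of Corollary 3.* For each $\kappa$, the reduction above works with all but finitely many inequivalent queries over the given symbols. If infinitely many had an $O(|\mathcal D|^e)$ algorithm, then for every $\kappa$ we could count $\kappa$-cliques in time $O(v^{e'})$, with $e'$ independent of $\kappa$.

Three-colourability of a graph with $j$ vertices reduces to finding a $\kappa$-clique among at most $\kappa3^{\lceil j/\kappa\rceil}$ vertices, one for each proper colouring of each of $\kappa$ parts. It would thus be solvable in time $O(2^{\varepsilon j})$ for every $\varepsilon>0$. This contradicts ETH (Impagliazzo, Paturi, and Zane 2001). ∎

*Proof of Corollary 4.* We use two facts about DL-Lite$_{\mathcal R}$ (Calvanese et al. 2007). OMQs have computable UCQ rewritings over their own symbols. Inconsistency of an ABox is expressed by a finite union of queries $\exists z\,B_1(z)\wedge B_2(z)$ and $\exists zz'\,R_1(z,z')\wedge R_2(z,z')$, where the $B_i$ are basic concepts and the $R_i$ are possibly inverse roles. In particular, a structure that maps homomorphically to a consistent one is consistent.

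The upper bound is as in Theorem 2. For hardness, let $\mathcal M$ contain only the consistent minimal supports. On consistent ABoxes, the scores still sum to $g$. Apart from padding, every oracle input in the reduction maps to the summand $A$, so it suffices to find a consistent summand of large treewidth. As $H$ is consistent, we need only show that $F$ is.

Identified variables are counterparts in parallel strips, so they have the same asserted basic concepts. This excludes violations of the first kind.

For the second kind, suppose $R_1(z_1,z_1')$ and $R_2(z_2,z_2')$ are assertions of $H$ on different pairs with the same image under $\gamma$. By symmetry we may assume $z_1\ne z_2$, so these are counterparts in two strips. Each $z_i'$ lies in the strip of $z_i$ or in $Z\cup C$. Hence $z_1',z_2'$ are counterparts or are the same element of $Z\cup C$. Parallelism then gives $R_2(z_1,z_1')\in H$, so the violation would already occur in $H$. ∎

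## 7 Conclusion and Future Work

For effectively rewritable classes over a bounded vocabulary, fixed-parameter tractability of WSMS with positive weights requires finitely many queries up to equivalence and renaming, unless FPT = #W[1]. Any generalization of interaction-freeness must therefore also rely on a growing vocabulary. Theorem 1 further requires the new symbols to be spread throughout the widest minimal supports.

We have not classified the classes whose vocabulary grows, and Theorem 1 gives only a necessary condition for their tractability. The function $\beta$ in Theorem 8 also grows very quickly, so we do not know the true rate at which the exponent in Corollary 3 increases. Finally, our proof starts from a widest minimal support, and so says nothing about OMQs that have no UCQ rewriting.

## References

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025a. Shapley revisited: Tractable responsibility measures for query answers. *PODS*. arXiv:2503.22358.

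Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025b. Tractable responsibility measures for ontology-mediated query answering. *KR*. arXiv:2507.23191.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? *KR*. arXiv:2604.22422.

Bodlaender, H. L.; Fomin, F. V.; Lokshtanov, D.; Penninkx, E.; Saurabh, S.; and Thilikos, D. M. 2016. (Meta) kernelization. *J. ACM* 63(5).

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reasoning* 39(3).

Curticapean, R.; Dell, H.; and Marx, D. 2017. Homomorphisms are a good basis for counting small subgraphs. *STOC*. arXiv:1705.01595.

Curticapean, R., and Marx, D. 2014. Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts. *FOCS*. arXiv:1407.2929.

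Dalmau, V., and Jonsson, P. 2004. The complexity of counting homomorphisms seen from the other side. *Theor. Comput. Sci.* 329.

Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Flum, J., and Grohe, M. 2004. The parameterized complexity of counting problems. *SIAM J. Comput.* 33(4).

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1).

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Lovász, L. 1967. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.

Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *J. Comb. Theory B* 41(1).

Roth, M.; Schmitt, J.; and Wellnitz, P. 2021. Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial: Lower bounds via toroidal grids and Cayley graph expanders. *ICALP*. arXiv:2011.03433.
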